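# The optimal adversary in random regular K-SAT with odd degree and large K

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial satisfiability problem an adversary chooses the negations of a random formula so as to leave as few solutions as possible. Castellana and Zdeborová predicted that on regular instances it suffices to balance the negations of each variable, and that all balanced choices are equivalent. We show that this fails at odd degree. For every $\epsilon>0$, all sufficiently large $K$ and all odd degrees $L$ between $K^2$ and $(1-\epsilon)K2^K\ln 2$, we compute the minimal entropy exactly. It is approached only when almost every clause consists entirely of majority literals or entirely of minority literals. In the same range we count these configurations, and we prove that no algorithm that is stable under small changes of the graph approaches the optimum. For $K=3$ and odd $L\ge5$ we prove the upper bound on the minimal entropy only. At $L=5,7,9$ it lies 4% to 13% below the values reported earlier.

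## 1. Introduction

Suppose that one player designs a system of constraints and a second player then tries to satisfy it. The designer, or adversary, wants to leave as few solutions as possible. Even evaluating one design is a hard counting problem, so the best design may be hard to find. In a large random system, however, a simple local rule could be as good as any other. This paper shows that in a natural model no such rule is optimal.

The model is the adversarial satisfiability problem (AdSAT) of Castellana and Zdeborová [1]. The variables of each $K$-clause are random, and the adversary chooses the negations. For instances in which every variable has degree $L$, the cavity method led to the conclusion that the most frustrated formulas are the *balanced* ones, in which each variable is negated as nearly as possible half of the time. For odd $L$, all balanced configurations were reported to have the same Bethe entropy to within 1%. The adversary's task therefore appeared to be trivial.

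Bardoscia, Nagaj and Scardicchio [2] argued from simulations that correlations beyond balancing could matter, but did not identify them. Rigorous work on regular formulas concerns random balanced negations [3, 4]. The local lemma covers all negations up to degree of order $2^K/K$ [5], but it does not determine the entropy. For Poissonian degrees, giving all literals of a clause the same random sign leaves the satisfiability threshold unchanged [6].

At odd degree every variable has a majority sign and a minority sign. We ask: *how should the adversary distribute the minority occurrences among the clauses, and how hard is it to do so?*

The answer is to segregate them. Each variable leans slightly towards its majority sign, and the entropy that a clause removes is strictly convex in its number of majority literals. For large $K$ and odd $L$ with $K^2\le L\le(1-\epsilon)K2^K\ln2$, we prove that the optimal configurations are, up to $o(N)$ changes, the balanced ones in which no clause mixes the two kinds of literal (Theorem 1). The upper end of this range is within a factor $1-\epsilon$ of the satisfiability threshold. Finding such a configuration is a locked occupation problem in the sense of Zdeborová and Mézard [7], and stable algorithms fail at it (Theorem 2). For $K=3$ we prove that the same strategy is available for all odd $L\ge5$ (Theorem 3), but not that it is optimal.

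The main difficulty is a lower bound on the number of solutions that holds for all negation-configurations at once. We use the weights of Achlioptas and Peres [10]. Our many-replica first moment bound is in the spirit of the entropy inequalities of Backhausz and Szegedy [11] and of Subag's replicated free energy [12]. A tensor-square argument comes from Barak, Raghavendra and Steurer [13]. The upper bound uses planting as in [14]. The algorithmic part follows the overlap gap method [15], with the correlation inequality of Huang and Sellke [16].

Section 2 sets up the problem. Section 3 recalls the Bethe entropy and two properties of the random graph. Section 4 proves the lower bound, and Section 5 states and proves the three theorems. Section 6 gives numerical values for $K=3$, and Section 7 concludes.

## 2. AdSAT at odd degree as a colouring problem

An instance is a list $G=(v_{ai})$, with $a\le M$ and $i\le K$, in which each of $N$ variables occupies exactly $L$ of the *slots* $(a,i)$. Thus $KM=LN$. The uniform law on such lists is the *configuration model*. A *random regular instance* is drawn from this model conditioned on no clause containing a variable twice. That event has probability bounded away from zero. We fix $K$ and $L$ and let $N\to\infty$ through multiples of $K$. The abbreviation w.h.p. means with probability tending to one.

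The adversary chooses signs $J_{ai}=\pm1$. Under $x\in\{\pm1\}^N$, the literal in slot $(a,i)$ is true if $x_{v_{ai}}=J_{ai}$. The entropy is
$$s(J)=\frac1N\ln\#\{x:\text{ every clause has a true literal}\}.$$

Let $L=2r-1$. Reversing all signs of one variable does not change $s(J)$, so we may *normalise* $J$ to make every majority sign $+$. After normalisation, a variable is *balanced* if it has exactly $r$ plus signs. A clause is *aligned* if its signs are all equal, and *mixed* otherwise. The *defect* $\Delta(J)$ is the number of unbalanced variables plus the number of mixed clauses.

A colouring $\sigma\in\{\pm1\}^M$ of the clauses is *exact at* a variable if exactly $r$ of its slots lie in clauses coloured $+$. It is *exact* if this holds at every variable. The normalised configurations of defect zero are those with $J_{ai}=\sigma_a$ for an exact $\sigma$. With $h$ the binary entropy, put
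$$\Lambda=\ln\binom Lr-\Big(1-\frac1K\Big)L\,h(r/L),\qquad \mathcal L_A=\ln2+\Lambda. \tag{1}$$

## 3. Reminder of the Bethe entropy and of the random graph

### 3.1 One clause

Consider a clause with $l$ literals and numbers $f_i\in(0,1)$ with $\sum_i(1-f_i)>1$. Let $\pi_f$ be the product law under which literal $i$ is false with probability $f_i$. Let $D(f)$ be the least relative entropy, with respect to $\pi_f$, of a law on satisfying patterns with the same marginals.

The map $\theta\mapsto\prod_i(f_i+\theta(1-f_i))$ is increasing and convex, and it fixes $1$ with slope greater than one. So it has a unique fixed point $\theta\in(0,1)$, which increases with each $f_i$. Put $w_i=f_i+\theta(1-f_i)$. Make the literals false independently with probabilities $w_i$, and condition on satisfying the clause. The resulting law has marginals $(w_i-\theta)/(1-\theta)=f_i$. Its log-density is affine on satisfying patterns, so it is the minimiser.

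In terms of the centred variables $z_i=\mathbf 1[\text{literal } i\text{ false}]/f_i-1$, its density is
$$\psi=\frac{\prod_i(1+\theta z_i)-\theta\prod_i(1+z_i)}{1-\theta}=1-\sum_{j\ge2}\frac{\theta-\theta^j}{1-\theta}\,e_j(z), \tag{2}$$
where $e_j$ is the $j$th elementary symmetric polynomial. There is no linear term, and the quadratic term is $-\theta e_2$. On satisfying patterns, $\ln\psi$ equals $D(f)$ plus a linear form in $z$. The Lagrange multipliers give
$$\frac{\partial D}{\partial f_i}=\ln\frac{w_i(1-f_i)}{f_i(1-w_i)}=-\ln\Big(1-\prod_{j\ne i}w_j\Big). \tag{3}$$
This derivative is positive and strictly increasing in every coordinate of $f$.

### 3.2 The aligned entropy

Suppose that each variable equals $+1$ with probability $b$. Let $D_j=D_j(b)$ be the value of $D$ for a clause with $j$ plus signs, that is, with $j$ of the $f_i$ equal to $1-b$ and $K-j$ equal to $b$. If clause $a$ has $j_a$ plus signs, the Bethe entropy of these marginals is $h(b)-N^{-1}\sum_aD_{j_a}$. At defect zero it equals
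$$\Phi(b)=h(b)-\frac rK D_K(b)-\frac{r-1}K D_0(b),\qquad \frac1K<b<1-\frac1K .$$
We define the *aligned entropy* to be $s_A=\max_b\Phi(b)$.

**Lemma 1.** *For $K\ge3$, the function $\Phi$ is strictly concave and its maximiser satisfies $b_*>1/2$. For large $K$ we have $b_*\le\frac12+2^{-K}$, and $D_j(b_*)$ is strictly decreasing and strictly convex in $j$.*

*Proof.* Let $\chi(f)$ be the derivative (3) at $(f,\dots,f)$. It is increasing, and it diverges as $f\to1-1/K$. We have
$$\Phi'(b)=\ln\frac{1-b}b+r\chi(1-b)-(r-1)\chi(b).$$
This is strictly decreasing and equals $\chi(1/2)>0$ at $b=1/2$. For $b\ge1/2$ it is at most $\chi(1/2)-4(b-\frac12)$, and $\chi(1/2)\le4\cdot2^{-K}$ for large $K$. The first and second differences of $D_j$ are integrals of $-\partial_1D$ and $\partial_1\partial_2D$, whose signs are given by (3). ∎

### 3.3 Two properties of the graph

Let $K\le L\le K2^K$. Put $p=2^{-K}$, $d=K^22^K$ and $\lambda=4K2^{K/2}$. For $v\ne w$ let $A^0_{vw}$ count the clauses containing both variables, and set $A^0_{vv}=0$. The row sums of $A^0$ are at most $d$. For some constant $\rho_0>0$, the following hold w.h.p.

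**(P1)** Every set $F$ of at most $\rho_0N$ clauses contains at least $(K-\frac32)|F|$ distinct variables.

**(P2)** $A^0\preceq(d/N)\mathbf 1\mathbf 1^T+\lambda I$.

For (P1), the probability that $t$ given clauses have $3t/2$ or more slots repeating an earlier variable is at most $2^{Kt}(2Kt/N)^{3t/2}$. Multiply by $\binom Mt$ and sum over $t\le\rho_0N$. Property (P2) follows from [17, Theorem 4], which says that w.h.p. the second singular value of the clause–variable incidence matrix is at most $\sqrt{L-1}+\sqrt{K-1}+o(1)$.

By (P2), if $A$ is symmetric and $|A_{vw}|\le A^0_{vw}$, then each principal submatrix satisfies
$$\|A_W\|\le\lambda+d|W|/N. \tag{4}$$

In the *independent model* all the $v_{ai}$ are independent and uniform. A random regular instance is this model conditioned on an event of probability at least $e^{-C_0N}$, for a constant $C_0$. Hence an event of probability at most $e^{-(C_0+1)N}$ in the independent model fails w.h.p. in ours.

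## 4. Computation of a lower bound for all negation-configurations

**Proposition 1.** *Let $0<\epsilon<1$ and let $K$ be sufficiently large in terms of $\epsilon$. Suppose $K\le L\le(1-\epsilon)K2^K\ln2$ and $|b-\frac12|\le p$. For every $\gamma>0$, w.h.p. every $J$ satisfies*
$$s(J)\ge h(b)-\frac1N\sum_aD_{j_a}(b)-\gamma .$$

We insert the clauses one at a time, with the weights (2). As long as the weighted count has lost little, two samples have small overlap, and then a new random clause is unlikely to cost much. The rare costly clauses will be satisfied separately.

Throughout this section, $\pi$ is the product law with $\pi(x_v=1)=b$, and $\xi_v=x_v-(2b-1)$. Thus $z_{ai}=-J_{ai}\xi_{v_{ai}}/(2f_{ai})$. For clauses with $K-2\le l\le K$ literals we have $\theta=(1+o_K(1))2^{-l}\le5p$ and $0\le\psi\le2$. Constants in $O(\cdot)$ may depend on $\epsilon,K,L,b$.

### 4.1 Two partition lemmas

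Let $\Omega$ be a finite alphabet with a positive probability law $\varpi$. Given a partition of the variables into cells, the *type* $\nu$ of $y\in\Omega^N$ assigns to each variable $v$ the empirical law $\nu_v$ of $y$ on the cell of $v$. For a function $\phi_a$ of the $K$ letters in clause $a$, let $\phi_a(\nu)$ be its mean when the letters are drawn independently from the laws $\nu_{v_{ai}}$. Put
$$W_t(\nu)=\exp\Big(-\sum_v\mathrm{KL}(\nu_v\|\varpi)\Big)\prod_{a\le t}\phi_a(\nu).$$

**Lemma 2.** *Fix a finite set $\Psi$ of nonnegative functions on $\Omega^K$, an integer $n_0$ and $\eta>0$. There is $n_1$ such that w.h.p. the following holds for all $\phi_1,\dots,\phi_M\in\Psi$. Every partition into at most $n_0$ cells has a refinement into at most $n_1$ cells for which, for all $t\le M$ and all types $\nu$,*
$$\sum_{y\text{ of type }\nu}\varpi^{\otimes N}(y)\prod_{a\le t}\phi_a(y)\le e^{\eta N}W_t(\nu). \tag{5}$$

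*Proof.* Fix the functions, the initial partition $\mathcal C_0$ and an integer $n$. Let $\ell_{\mathcal C}(t,y)$ be the summand in (5) divided by $W_t$ at the $\mathcal C$-type of $y$, with $0/0=0$. Given $y^1,\dots,y^n$, let $\mathcal C_j$ be $\mathcal C_{j-1}$ refined by the values of $y^j$. Define
$$Y=\sum_{t_1,y^1,\dots,t_n,y^n}\ \prod_{j=1}^n\ell_{\mathcal C_{j-1}}(t_j,y^j).$$
If no refinement with at most $n_0|\Omega|^n$ cells satisfies (5), then summing from the last index to the first gives $Y\ge e^{n\eta N}$.

Now fix all $t_j$ and $y^j$ in the independent model, and let $\nu^j$ be the $\mathcal C_{j-1}$-type of $y^j$. Given the $\mathcal C_{j-1}$-cells of the variables of clause $a$, the ratio $\phi_a(y^j)/\phi_a(\nu^j)$ has mean at most one. The ratio is determined by their $\mathcal C_j$-cells. So the product of these ratios over $j$ has mean at most one, and different clauses are independent.

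Each type class has $\varpi^{\otimes N}$-probability at most $\exp(-\sum_v\mathrm{KL}(\nu_v\|\varpi))$, and there are $N^{O(1)}$ types. Hence $\mathbb EY\le N^{O(1)}$. For large $n$, Markov's inequality beats both the $|\Psi|^Mn_0^N$ choices and the factor $e^{(C_0+1)N}$. ∎

**Lemma 3.** *Assume (P2), and let $A$ be symmetric with $|A_{vw}|\le A^0_{vw}$. There is a partition, with a number of cells bounded in terms of $K$, such that $\langle m,Am\rangle\le2K^{-3}d\|m\|^2$ whenever $m$ sums to zero on every cell.*

*Proof.* Let $u^1,\dots,u^n$ be an orthonormal family of all eigenvectors with eigenvalue at least $K^{-3}d$. Put $y_v=(u^1_v,\dots,u^n_v)$ and $\tilde y_v=y_v\otimes y_v/|y_v|$, with $\tilde y_v=0$ if $y_v=0$. Since $\sum_wy_wy_w^T=I$,
$$\Big|\sum_v\tilde y_v\Big|^2\le\sum_{v:\,y_v\ne0}\ \sum_w\frac{\langle y_v,y_w\rangle^2}{|y_v|^2}\le N .$$
By Cauchy–Schwarz and (P2),
$$(K^{-3}dn)^2\le\Big(\sum_{v,w}A^0_{vw}|y_v||y_w|\Big)\Big(\sum_{v,w}A^0_{vw}\langle\tilde y_v,\tilde y_w\rangle\Big)\le dn\,(d+\lambda n).$$
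As $\lambda/d$ is exponentially small in $K$, this gives $n\le2K^6$.

For one of these eigenvectors $u$, let $W=\{v:|u_v|>d^2/\sqrt N\}$. Together with its neighbours, $W$ has at most $(d+1)N/d^4$ elements. So (4) gives $K^{-3}d\|u_W\|\le2\lambda$. Set the entries in $W$ to zero and round the others to multiples of $1/(d^2\sqrt N)$. This moves $u$ by at most $3K^3\lambda/d$.

Take the common level sets of the $n$ rounded vectors as cells. If $m$ sums to zero on each cell, then
$$\langle m,Am\rangle\le\big[K^{-3}d+dn(3K^3\lambda/d)^2\big]\|m\|^2\le2K^{-3}d\|m\|^2.\qquad∎$$

### 4.2 A small loss forces a small overlap

Let $U$ be a set of *reserved* variables. A clause with three or more slots in $U$ is *set aside* and gets weight $\psi_a^U=1$. Any other clause gets the weight (2) of the shorter clause obtained by deleting its slots in $U$. We write $\psi_a=\psi_a^\emptyset$.

Given a partition $\mathcal C_0$, let $\mathcal B$ be the set of $x$ with $|\sum_{v\in C}\xi_v|\le2$ for every cell $C$. Define
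$$Z_t^U=\sum_{x\in\mathcal B}\pi(x)\prod_{a\le t}\psi_a^U(x),$$
and let $\mu_t^U$ be the corresponding probability measure. The overlap of two independent samples is $R=\langle\xi,\xi'\rangle/N$.

**Lemma 4.** *There are constants $n_0$ and $C_1$ such that, for every $\delta_0\in(0,1)$, the following holds w.h.p. Every $J$ admits a partition $\mathcal C_0$ with at most $n_0$ cells such that, for all $t\le M$, $|U|\le p^2N$ and $\delta\ge\delta_0$,*
$$Z_t^U\ge e^{-\delta N}\quad\Longrightarrow\quad(\mu_t^U)^{\otimes2}(R^2)\le C_1^2\delta^2 .$$

*Proof.* Put $c=\epsilon K^{-52}/100$.

*Step 1: the partition.* For each of the boundedly many times $t'=\lfloor jpN\rfloor\le M$, write
$$-\sum_{a\le t'}\theta_ae_2(z_a)=p\langle\xi,A\xi\rangle .$$
Then $|A_{vw}|\le A^0_{vw}$. Take the common refinement of the partitions that Lemma 3 gives for these matrices. Refine it by Lemma 2, applied to pairs $(x,x')$ with product law $\pi\otimes\pi$, with $\eta=c$, and with
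$$\phi_a=(\psi_a(x)+p^2)(\psi_a(x')+p^2).$$
The result is $\mathcal C_0$. Its size does not depend on $\delta_0$.

*Step 2: pairs.* We claim that
$$\sum_{x,x'\in\mathcal B,\ R\ge K^{-26}}\pi(x)\pi(x')\prod_{a\le t}\psi_a^U(x)\psi_a^U(x')\le e^{-2cN}. \tag{6}$$
At most $KpN$ clauses meet $U$. So replacing the product in (6) by $\prod_{a\le t}\phi_a$ costs a factor of at most $(2/p^2)^{2KpN}$.

On a cell $C$, the type of a pair in $\mathcal B^2$ is within $O(1/|C|)$ of a law whose marginals both have bias exactly $b$. Replacing it by that law changes $\ln W_t$ by $o(N)$, because $\phi_a$ is bounded below. Let $q_v$ be the correlation coefficient of the new law at $v$. Then $N^{-1}\sum_v|q_v|\ge K^{-26}-o(1)$. By (2),
$$\phi_a(\nu)\le1+3p^2+\Big(\frac{\theta}{1-\theta}\Big)^2\prod_i\Big(1+|q_{v_{ai}}|\frac{1-f_{ai}}{f_{ai}}\Big)\le1+3p^2+(1+o_K(1))\,p\prod_i\frac{1+|q_{v_{ai}}|}2 .$$
Apply the arithmetic–geometric mean inequality to the last product, and use $pL/K\le(1-\epsilon)\ln2$. This gives
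$$\ln W_t\le3pN+o(N)+\sum_v\Big[\Big(1-\frac\epsilon2\Big)\Big(\frac{1+|q_v|}2\Big)^K\ln2-\mathrm{KL}_v\Big].$$
Pinsker's inequality gives $\mathrm{KL}_v\ge q_v^2/3$. By continuity there is $q_0=q_0(\epsilon)<1$ such that, for large $K$, $\mathrm{KL}_v\ge(1-\epsilon/4)\ln2$ whenever $|q_v|\ge q_0$. Each bracket is therefore at most $((1+q_0)/2)^K-\epsilon q_v^2/8$. For large $K$ we get $\ln W_t\le-10cN$, and (5) yields (6).

*Step 3: single assignments.* Let $\mathcal C$ be any refinement of $\mathcal C_0$ of bounded size for which (5) holds with $\phi_a=\psi_a^U$ and $\eta=\delta_0$. Let $\Pi$ denote averaging over its cells. A type is specified by $m=\Pi\xi$. We claim that its contribution $Z(m)$ to $Z_t^U$ satisfies
$$Z(m)\le\exp\big(-c\|m\|^2/4+2\delta_0N\big). \tag{7}$$

Suppose first that $\|m\|^2>K^{-25}N$. Two independent weighted samples of this type have $\mathbb ER\ge\|m\|^2/N$, so $R\ge K^{-26}$ with probability at least $K^{-26}$. Then (6) gives $Z(m)\le K^{13}e^{-cN}$. This implies (7), since $\|m\|^2\le2N$.

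Now suppose that $\|m\|^2\le K^{-25}N$. The relative entropy in $W_t$ is at least $\|m\|^2/2$. It therefore suffices to prove
$$\sum_{a\le t}\big(\psi_a^U(m)-1\big)\le\tfrac14\|m\|^2+o(N), \tag{8}$$
where $\psi_a^U(m)$ is (2) evaluated at $\xi=m$.

Consider the quadratic terms, and let $t'$ be the last time from Step 1 with $t'\le t$. Since $m$ sums to $O(1)$ on each cell of $\mathcal C_0$, Lemma 3 gives $p\langle m,Am\rangle\le(2/K)\|m\|^2+o(N)$. The actual quadratic form differs from this one only through clauses that meet $U$ or lie between $t'$ and $t$. These contain at most $2K^2pN$ variables, and the entries of the difference are bounded by $4pA^0_{vw}$. By (4), the difference contributes $o_K(1)\|m\|^2$.

For the higher terms, let $Y_a$ be the product of the three largest $|z_i|$ in the clause. We have $\sum_{j\ge3}\theta^j|e_j|\le\theta Y_a$. If the third largest $|z_i|$ is at most $1/K$, then $\sum_{j\ge3}|e_j|\le K^3Y_a$. Otherwise, since every $z_i\ge-1$,
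$$-\sum_{j\ge3}e_j=1+e_1+e_2-\prod_i(1+z_i)\le K^2\le K^5Y_a .$$
So in both cases the terms of degree at least three in (2) sum to at most $K^6pY_a$.

Let $W=\{v:|m_v|>K^{-8}\}$, so that $|W|\le K^{-9}N$. A clause with at most two variables in $W$ has $Y_a\le2K^{-8}\sum_im_{v_{ai}}^2$. Any other clause has $Y_a\le2|m_vm_w|$ for two of its variables in $W$. By (4),
$$K^6p\sum_aY_a\le K^6p\,\big(2K^{-8}L+\lambda+K^{-9}d\big)\|m\|^2=o_K(1)\|m\|^2 .$$
This proves (8), and hence (7).

*Step 4: the overlap.* Write $\mu=\mu_t^U$, and let $\alpha_i$ be the eigenvalues of $\mu(\xi\xi^T)/N$. Then $\mu^{\otimes2}(R^2)=\sum_i\alpha_i^2$ and $\sum_i\alpha_i\le2$. Call $\alpha_i$ *large* if $\alpha_i\ge\delta_0^2$. There are at most $2\delta_0^{-2}$ large eigenvalues. By the eigenvalue equation, their unit eigenvectors have entries at most $2\delta_0^{-2}N^{-1/2}$.

After rounding these eigenvectors and applying Lemma 2, we can choose $\mathcal C$ in Step 3 so that each of them satisfies $\|u-\Pi u\|\le\delta_0^2$. The size of $\mathcal C$ is bounded in terms of $\delta_0$. By (7) and $Z_t^U\ge e^{-\delta N}$, the event $\|\Pi\xi\|^2>16\delta N/c$ has $\mu$-probability at most $N^{O(1)}e^{-\delta_0N}$. Consequently
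$$\sum_{\text{large}}\alpha_i=\frac1N\sum_{\text{large}}\mu(\langle u^i,\xi\rangle^2)\le\frac2N\mu(\|\Pi\xi\|^2)+8\delta_0^2\le\frac{34\delta}c+8\delta_0^2 .$$
The other eigenvalues contribute at most $2\delta_0^2$ to $\sum_i\alpha_i^2$. We may take $C_1=40/c$. ∎

### 4.3 Inserting the clauses

*Proof of Proposition 1.* Fix $\rho>0$ with $3\rho\le p^2$ and $3L\rho\le\rho_0$, and put $n=\lfloor\rho N\rfloor$. A large constant $\Gamma$ is chosen below, independently of $\delta_0$. Put $\delta_t=\delta_0(1+4\Gamma/N)^t$, with $\delta_0$ so small that $\Gamma\delta_M\le1/4$ and $\delta_M\le\rho^2$. Take $J$ and its partition $\mathcal C_0$ from Lemma 4.

Call clause $t$ *bad for $U$* if it is not set aside, $Z_{t-1}^U>0$, and some set $S$ of at least two of its slots has
$$\Big|\mu_{t-1}^U\Big(\prod_{i\in S}\xi_{v_{ti}}\Big)\Big|>\Gamma\delta_{t-1}. \tag{9}$$
In that case choose, by a fixed rule, a triple of its slots that avoids two elements of such a set $S$.

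As a polynomial in $\xi$, the function $\psi_t^U-1$ has coefficients of total absolute value at most 2. So a clause that is not bad multiplies $Z$ by at least $1-2\Gamma\delta_{t-1}\ge e^{-4\Gamma\delta_{t-1}}$. Also $Z_0^U\ge(N+1)^{-n_0}$. Thus, if none of the first $t$ clauses is bad and $|U|\le3n$, induction and Lemma 4 give
$$Z_t^U\ge e^{-\delta_tN},\qquad(\mu_t^U)^{\otimes2}(R^2)\le C_1^2\delta_t^2. \tag{10}$$

Define sets $\mathrm{Run}(t,U)\supseteq U$ recursively, starting from $\mathrm{Run}(0,U)=U$. To compute $\mathrm{Run}(t,U)$, first compute $U'=\mathrm{Run}(t-1,U)$.

- If clause $t$ is not bad for $U'$, return $U'$.
- Otherwise add the variables of the chosen triple to the original set $U$, obtaining $U^+$, and return $\mathrm{Run}(t-1,U^+)$.

In the second case clause $t$ ends up set aside. By induction, none of the first $t$ clauses is bad for the returned set. Given $J$, $\mathcal C_0$ and $U$, that set depends only on the first $t$ clauses.

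We claim that w.h.p., for every $J$, no call made by $\mathrm{Run}(M,\emptyset)$ has an argument built from $n$ triples. Consider the first call that does. Its call stack contains times $t_1>\dots>t_n$ and triples $I_1,\dots,I_n$. Let $U_j$ consist of the variables in the first $j-1$ triples, and put $U_j'=\mathrm{Run}(t_j-1,U_j)$. Every set met so far has at most $3n$ elements. So for each $j$ the following event $E_j$ occurs: the measure $\mu=\mu_{t_j-1}^{U_j'}$ obeys the overlap bound in (10), and (9) holds for clause $t_j$ with a set $S$ that has at least two slots outside $I_j$.

Fix $J$, $\mathcal C_0$, the times and the triples of slots, and work in the independent model. Condition on the variables in all these triples. This determines every $U_j$. Now expose the clauses in increasing order. When clause $t_j$ is reached, $\mu$ is known and its slots outside $I_j$ are still uniform. If $S$ has $l\ge2$ such slots, averaging over them gives
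$$\mathbb E\,\mu\Big(\prod_{i\in S}\xi_{v_{t_ji}}\Big)^2=\mu^{\otimes2}\Big(R^{\,l}\prod_{i\in S\cap I_j}\xi_{v_{t_ji}}\xi'_{v_{t_ji}}\Big)\le2\mu^{\otimes2}(R^2).$$
By Chebyshev's inequality, $E_j$ has conditional probability at most $2^{K+1}C_1^2/\Gamma^2$. The union over all choices has probability at most
$$2^{KM}\,n_0^N\,2^M\,K^{3n}\,\big(2^{K+1}C_1^2/\Gamma^2\big)^n .$$
For large $\Gamma$ this is below $e^{-(C_0+1)N}$, which proves the claim.

Hence $U=\mathrm{Run}(M,\emptyset)$ has at most $3\rho N$ elements, and $\mu=\mu_M^U$ satisfies (10). On the support of $\mu$,
$$\ln\Big[\pi(x)\prod_a\psi_a^U(x)\Big]\le-Nh(b)+\sum_aD_{j_a}+\langle\tau,\xi\rangle+O(\rho N),$$
for a vector $\tau$ with bounded entries. Moreover $\|\mu(\xi)\|^2=N\mu^{\otimes2}(R)\le C_1\rho^2N$. The Shannon entropy of $\mu$, and hence the logarithm of the size of its support, is therefore at least $Nh(b)-\sum_aD_{j_a}-O(\rho N)$. The implied constant does not depend on $\rho$.

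Each $x$ in the support satisfies every clause that is not set aside through a variable outside $U$. At most $\rho_0N$ clauses are set aside. Any family $F$ of them has at most $(K-3)|F|$ variables outside $U$, so by (P1) it has at least $|F|$ variables in $U$. By Hall's theorem, these clauses can be matched to distinct reserved variables. Setting each matched variable to satisfy its clause turns $x$ into a solution. This map is at most $2^{|U|}$-to-one, so taking $\rho$ small finishes the proof. ∎

## 5. Results for random regular AdSAT

**Theorem 1.** *Let $0<\epsilon<1$, let $K$ be sufficiently large in terms of $\epsilon$, and let $L$ be odd with $K^2\le L\le(1-\epsilon)K2^K\ln2$.*

*(a) $\min_Js(J)\to s_A$ in probability.*

*(b) There is $\kappa>0$ such that, for every $\gamma>0$, w.h.p. every $J$ satisfies $s(J)\ge s_A+\kappa\Delta(J)/N-\gamma$. In particular, a uniformly random balanced configuration exceeds the optimum by a positive constant w.h.p.*

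*(c) For every $\gamma'>0$ and all sufficiently small $\gamma>0$, w.h.p. the number of $J$ with $s(J)\le s_A+\gamma$ lies between $e^{N(\mathcal L_A-\gamma')}$ and $e^{N(\mathcal L_A+\gamma')}$.*

An *algorithm* assigns a configuration $J$ to each list $G$ and each value of a random seed. A *switching* exchanges the variables in two independent uniform slots. The *sensitivity* of an algorithm is the expected number of signs that change when $G$, drawn from the configuration model, undergoes a switching and the seed is kept. The algorithm is *stable* if its sensitivity is $o(N)$. Every local rule of bounded radius is stable. This includes balancing and any fixed number of rounds of message passing.

**Theorem 2.** *Under the assumptions of Theorem 1 there is $\gamma_0=\gamma_0(K,L)>0$ such that the output $J$ of every stable algorithm satisfies $s(J)>s_A+\gamma_0$ w.h.p.*

**Theorem 3.** *Let $L$ be odd. Suppose either that $K=3$ and $L\ge5$, or that $K$ is sufficiently large and $L\ge K^2$. For every $\gamma>0$, w.h.p. there are at least $e^{N(\mathcal L_A-\gamma)}$ balanced configurations with $s(J)\le s_A+\gamma$.*

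### 5.1 Existence of aligned configurations

We need a second moment estimate of the kind proved in [8, 9] for $r\le2$. For $0\le t\le r-1$ put
$$P(y)=\sum_j\binom rj\binom{r-1}jy^j,\qquad F(t)=\inf_{y>0}\,[\ln P(y)-t\ln y],$$
$$E(t)=r\,h\Big(\frac tr\Big)+(r-1)\,h\Big(\frac t{r-1}\Big),\qquad g=F-\Big(1-\frac1K\Big)E .$$

**Lemma 5.** *Under the assumptions of Theorem 3, $g\le\Lambda$.*

*Proof.* For $0<t<r-1$, let $y$ be the minimiser. The law on $j$ proportional to the terms of $P(y)$ has mean $t$. Let $V$ be its variance. The ratio of consecutive terms gives $\mathbb Ej^2=y\,\mathbb E(r-j)(r-1-j)$. With $\alpha=t^2$ and $\beta=(r-t)(r-1-t)$, we obtain
$$y=\frac{\alpha+V}{\beta+V},\qquad g'=\Big(1-\frac1K\Big)\ln\frac\alpha\beta-\ln y,\qquad(\ln y)'=\frac1V .$$
At $t_0=r(r-1)/L$ we have $\alpha=\beta$, $y=1$ and $g(t_0)=\Lambda$. We also have
$$\Lambda\ge(L/K)\ln2-\ln(L+1). \tag{11}$$

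*Large $K$.* Put $\tau=\min(t,r-1-t)$. The hypergeometric polynomial $P$ has only real roots [18]. So $j$ is a sum of $r-1$ independent Bernoulli variables, and $V\le\tau$. Also $\alpha,\beta\ge\tau^2$. On the interval where $\tau\ge K$, it follows that
$$|\ln y|=\Big|\int_\beta^\alpha\frac{du}{u+V}\Big|\ge\Big(1-\frac1K\Big)\Big|\ln\frac\alpha\beta\Big| .$$
The two logarithms have the same sign, so on this interval $g$ is largest at $t_0$.

Where $\tau\le K$, we use $F\le E$, which follows from $P(y)\le(1+u)^r(1+y/u)^{r-1}$ for $u>0$. It gives $g\le E/K\le3\ln(er)$. By (11), this is at most $\Lambda$ when $L\ge K^2$ and $K$ is large.

*The case $K=3$.* Here $\Lambda>0$, by direct evaluation for $L=5,7,9$ and by (11) for $L\ge11$. Also $g(0)=0$. As $t\to0$ we have $y\asymp t$, and as $t\to r-1$ we have $y\asymp1/(r-1-t)$. Hence $g'\to-\infty$ at both ends. It remains to exclude a local maximum at an interior point other than $t_0$.

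Put $u=(\alpha/\beta)^{1/3}$, which increases with $t$. At a critical point with $u\ne1$ we have $y=u^2$, and so $V=\beta u^2/(1+u)$. A direct computation gives
$$\big[(\ln(\alpha/\beta))'\big]^2=\frac{L^2-1+u^3}{\alpha\beta}.$$
At such a point, $g''$ therefore has the sign of $\Theta(u)-1$, where
$$\Theta(u)=\frac{4u\,(L^2-1+u^3)}{9(1+u)^2}.$$
For $L\ge5$, this function exceeds 1 on $[1,\infty)$ and is strictly increasing on $(0,1]$. A local maximum $t_1\ne t_0$ would have $\Theta\le1$, and so $t_1<t_0$. Since $g$ decreases near 0, there would be a local minimum in $(0,t_1)$. There $\Theta\ge1$, which contradicts monotonicity. ∎

*Proof of Theorem 3.* It suffices to work in the configuration model. Let $Y$ be the number of exact colourings. Each has $Nr/K$ clauses coloured $+$, and
$$\mathbb EY=\binom M{Nr/K}\binom Lr^N\Big/\binom{NL}{Nr}=e^{N\Lambda+O(\ln N)} .$$
Condition on $\sigma$ being exact. The slots of the $+$ clauses and those of the $-$ clauses then hold independent uniform arrangements of $r$ and $r-1$ copies of each variable. The expected number of exact colourings obtained from $\sigma$ by recolouring $tN/K$ clauses of each colour is
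$$\binom{Nr/K}{tN/K}\binom{N(r-1)/K}{tN/K}\frac{[y^{tN}]P(y)^N}{\binom{Nr}{tN}\binom{N(r-1)}{tN}}\le N^{O(1)}e^{Ng(t)} .$$
By Lemma 5, $\mathbb EY^2\le N^{O(1)}(\mathbb EY)^2$.

Under the same conditioning, give each clause the signs $J_{ai}=\sigma_a$. An assignment with a fraction $b$ of plus entries falsifies a fraction $1-b$ of the slots in $+$ clauses and a fraction $b$ of those in $-$ clauses. In a class with false fraction $f$, the patterns of the clauses have empirical law $\nu$ with probability $N^{O(1)}e^{-Kh(f)+H(\nu)}$ per clause, in the sense that the exponent is multiplied by the size of the class. Here $H$ is Shannon entropy, and $\nu$ must have average marginal $f$.

If $\nu$ is supported on satisfying patterns, symmetrisation gives $Kh(f)-H(\nu)\ge D(f,\dots,f)$. By continuity and compactness, the expected number of assignments violating at most $N^{2/3}$ clauses is at most $e^{N(s_A+o(1))}$.

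Call an exact colouring *good* if this number of assignments is at most $e^{N(s_A+\gamma)}$. By Markov's inequality, the expected number of good colourings is $(1-o(1))\mathbb EY$. By the Paley–Zygmund inequality, the set $\mathcal E$ of lists with at least $\mathbb EY/4$ good colourings has probability at least $N^{-O(1)}$. The Hamming distance to $\mathcal E$ changes by at most 2 under a switching. So Azuma's inequality for random permutations shows that w.h.p. $G$ differs from some $G'\in\mathcal E$ in at most $N^{0.6}$ slots.

Use a good colouring of $G'$ as the signs on $G$. Then reset the signs of the at most $N^{0.6}$ affected variables so that each has $r$ plus signs. The resulting balanced formula differs from the one on $G'$ in fewer than $N^{2/3}$ clauses. Hence $s(J)\le s_A+\gamma$. This produces $e^{N\Lambda-o(N)}$ distinct normalised configurations, and each has $2^N$ images under reversal of variables. ∎

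### 5.2 The left ending point of the large deviation function

*Proof of Theorem 1.* Normalise $J$ and take $b=b_*$. By Lemma 1 there is $\kappa>0$ such that $D_0-D_K\ge K\kappa$ and
$$D_j\le D_0-\frac jK(D_0-D_K)-\kappa\,\mathbf 1[0<j<K].$$
The sum $\sum_aj_a$ is at least $Nr$ plus the number of unbalanced variables. Summing over the clauses gives
$$\sum_aD_{j_a}\le\frac{Nr}KD_K+\frac{N(r-1)}KD_0-\kappa\Delta(J).$$
Proposition 1 now gives the inequality in (b). In a uniformly random balanced configuration each clause is mixed with probability at least $1/2$, and w.h.p. $\Delta\ge M/4$. This proves (b). Together with Theorem 3, it gives (a) and the lower bound in (c).

For the upper bound in (c), part (b) shows that w.h.p. every $J$ counted has $\Delta(J)\le2\gamma N/\kappa$. After normalisation, put $\sigma_a=J_{a1}$. This colouring agrees with $J$ outside the mixed clauses, and it is exact at all but $K\Delta(J)$ variables. Allowing $O(\gamma N)$ inexact variables in the formula for $\mathbb EY$ changes its exponent by $o_\gamma(1)N$. So does specifying the mixed clauses and their signs. Markov's inequality and the factor $2^N$ for normalisation complete the proof. ∎

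### 5.3 Stable algorithms

*Proof of Theorem 2.* Given the output of the algorithm, form the colouring $\sigma$ as in Section 5.2. One changed sign alters at most $L+1$ colours, so $\sigma$ also has sensitivity $o(N)$.

Fix a small $\tau>0$, depending only on $K$ and $L$. Say that $G$ *succeeds* for a given seed if it has no repeated variable in a clause, satisfies (P1), and $\sigma$ is exact at all but $\tau^2N$ variables. By Theorem 1(b), it suffices to show that the probability of success in the configuration model tends to zero. Suppose instead that it is at least $p_0>0$ along a subsequence.

Choose an even $B\to\infty$ so slowly that $B=o(N)$ and $B$ switchings change $o(N)$ colours in expectation. Let $G^0,\dots,G^T$ be obtained by successive blocks of $B$ switchings, with $T$ even and $TB\sim\tau N$. Then $T=o(N)$. Let $\sigma^t$ be the corresponding colourings. Let $\mathcal A$ be the event that every $G^t$ succeeds and consecutive colourings differ in at most $\rho_0N/2$ clauses.

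*The event $\mathcal A$ is not exponentially unlikely.* Fix the seed. Let $Q$ be the transition kernel of one block, restricted to successful endpoints with close colourings. It is symmetric, and $T$ is even, so Jensen's inequality for its spectral measure gives $\langle1,Q^T1\rangle\ge\langle1,Q1\rangle^T$. The unrestricted kernel is positive semidefinite because $B$ is even. Hence both ends of a block succeed with probability at least the square of the success probability. Averaging over seeds and using Jensen's inequality again,
$$\mathbb P(\mathcal A)\ge(p_0^2-o(1))^T=e^{-o(N)} .$$

*The event $\mathcal A$ is exponentially unlikely.* Condition on the seed and on a successful $G^0$. Let $X$ be the set of variables whose slots in $G^0$ are touched by a switching, so that $|X|\le3\tau N$. Except with probability $e^{-\Omega(N)}$, the following two statements hold.

1. Only $O(\tau^2N)$ clauses of $G^0$ contain two or more variables of $X$.
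2. The colouring $\sigma^0$ is inexact in $G^T$ at $\tau N/4$ or more variables.

For the first, two given variables both lie in $X$ with probability $O(\tau^2)$. For the second, count the switchings that exchange slots of opposite colours belonging to two exact variables that no other switching touches. Each switching has this property with probability at least $0.4$, and it then makes both variables inexact. Both counts have bounded differences as functions of the independent switchings, so McDiarmid's inequality applies.

Suppose that $\mathcal A$ and both statements hold. Let $F_t$ be the set of clauses where $\sigma^t\ne\sigma^0$. If $|F_t|\le\rho_0N$, then by (P1) at least $(K-3)|F_t|$ variables lie in exactly one clause of $F_t$ in $G^0$. Such a variable outside $X$ keeps its slots, so it cannot be exact for both $\sigma^0$ and $\sigma^t$. Thus all but $2\tau^2N$ of these variables lie in $X$. This gives $|F_t|\le4\tau N\le\rho_0N/2$, and by induction the bound holds for every $t$.

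At time $T$, count the incidences in $G^0$ between $F_T$ and $X$. By statement 1,
$$(K-3)|F_T|-2\tau^2N\le|F_T|+O(\tau^2N).$$
So $|F_T|=O(\tau^2N)$. But by statement 2 and the success of $G^T$, recolouring $F_T$ repairs at least $(\tau/4-\tau^2)N$ variables, and each clause repairs at most $K$. This is impossible for small $\tau$. Hence $\mathbb P(\mathcal A)\le e^{-\Omega(N)}$, a contradiction. ∎

## 6. Numerical values for K = 3

For $K=3$ and equal marginals, Section 3.1 gives
$$D(f,f,f)=3f\ln(w/f)+(2-3f)\ln(1-w^3),\qquad w+w^2=\frac f{1-f}.$$
So $s_A$ is the maximum of an explicit concave function of one variable. The table compares it with the left ending point proposed in [1]. There $s_B$ is the Bethe entropy found by belief propagation on balanced formulas, and $\mathcal L_B=\ln\big(2\binom Lr\big)$.

| $L$ | $b_*$ | $s_A$ | $s_B$ from [1] | $\mathcal L_A$ | $\mathcal L_B$ |
|---|---|---|---|---|---|
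| 5 | 0.522 | 0.3930 | 0.4120 | 0.752 | 2.996 |
| 7 | 0.517 | 0.2695 | 0.2902 | 1.062 | 4.248 |
| 9 | 0.513 | 0.1466 | 0.1677 | 1.408 | 5.529 |

By Theorem 3, exponentially many balanced configurations have true entropy at most $s_A+o(1)$. This is below $s_B$ by 4.6%, 7.1% and 12.6% respectively, well outside the reported precision of 1%.

In each row, the ratio $(\mathcal L_B-\mathcal L_A)/(s_B-s_A)$ exceeds 100. This suggests that aligned configurations become visible only at very negative values of the Legendre parameter, which may be why population dynamics missed them.

## 7. Discussion and conclusions

For large $K$ and odd degree in the range of Theorem 1, balancing is necessary for the adversary but not sufficient. The optimal configurations must also align almost all clauses. They form an exponentially small fraction of the balanced configurations, and stable algorithms cannot find them. At even degree a balanced variable has no majority sign. Then $b=1/2$, all the $D_j$ coincide, and the mechanism disappears.

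Several questions remain. For $K=3$ we have not proved that $s_A$ is the minimum, because Lemma 4 needs large $K$. Theorem 2 gives a positive but small gap, and it does not exclude polynomial-time algorithms that are unstable. Our results concern the entropy, and they do not show that alignment lowers the satisfiability threshold. In the Poissonian ensemble about half of the variables have odd degree. We therefore expect alignment to push the adversarial threshold strictly below the balanced one there, but we have no proof.
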